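# Cross-Log-Likelihood Games with Unequal Noise Levels: Breakdown and Persistence of Feedback Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomar and Tanaka showed that a general-sum differential game with cross-log-likelihood costs is linearly solvable when all teams share one diffusion coefficient. We ask whether an equilibrium still exists when each team has its own noise level. We consider controlled Brownian motions, bounded feedback strategies and smooth bounded costs. A feedback Nash equilibrium exists for all nonsingular interaction matrices with positive diagonal, all costs and all horizons if and only if the noise levels coincide. For any two distinct levels, a symmetric two-player game on the line has smooth, compactly supported, time-dependent running costs under which the equilibrium cost diverges at a finite horizon. On the other hand, in every dimension, a small mismatch for a fixed interaction matrix, or weak coupling for fixed noise levels, gives a unique equilibrium. The smallness required does not depend on the costs or the horizon.

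## I. Introduction

Feedback Nash equilibria of stochastic differential games with quadratic control costs solve parabolic systems with quadratic growth in the gradient. Existence for large data is known under structural conditions, for systems whose components share one second-order operator or one driving diffusion [1], [2], [3]. Without such conditions, solutions can fail to exist [4] or can blow up, as in the harmonic map flow [5] and the complex Burgers equation [6].

Linearly solvable control [7], [8] avoids these difficulties by an exponential change of variables. Tomar and Tanaka [9] extended it to games in which each player steers a team and pays a weighted sum of the log-likelihood ratios of all teams. Their multivariate Cole–Hopf transformation decouples the Hamilton–Jacobi–Bellman (HJB) system for every nonsingular interaction matrix with positive diagonal. The teams may differ in costs and nominal policies, but they have the same noise. It is natural to ask whether this assumption only provides a formula, or whether the equilibrium itself depends on it.

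We show that the equilibrium depends on it. With bounded feedback strategies, the symmetric two-player game of [9] can lose its equilibrium under any noise mismatch, provided the coupling is strong enough. It can also lose it under any nonzero coupling, provided the mismatch is large enough (Theorem 1). Both statements hold for repulsive and attractive interactions. We then prove that a sufficiently small mismatch, or sufficiently weak coupling, preserves the equilibrium for smooth bounded costs of any size, in every dimension (Theorem 2). The existence results cited above do not cover this case, because the second-order operators differ. We do not determine the exact boundary between the two regimes.

The closest analogues we know concern reaction–diffusion systems, where unequal diffusivities can cause blow-up [10] and nearly equal ones can prevent it [11]. Those systems have no gradient nonlinearity. Majda and Pego [12] studied how a viscosity matrix affects stability and shock profiles. Our negative result combines a viscous expansion shock with a layer expansion of the kind used in [13]. It takes the forcing to be the residual of an approximate solution, as in constructions for forced fluid equations [14]. Our positive result combines the adjoint method of Evans [15] with a perturbation argument in the manner of Caffarelli [16].

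Section II states the problem. Section III derives the HJB system and proves the breakdown theorem. Section IV proves existence, and Section V gives examples.

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ steers a team whose agents follow

$$dx_t=v^i(t,x_t)\,dt+\sigma_i\,dw^i_t,\qquad x_t\in\mathbb R^n,\quad \sigma_i>0. \tag{1}$$

This is the model of [9] with $f=0$ and zero nominal policies, except that $g=\sigma_iI$ depends on the team. Its control is $u^i=v^i/\sigma_i$. A strategy is a bounded Borel feedback $v^i$. Let $P^i$ be the law of (1), and let $R^i$ be the law for $v^i=0$. Girsanov's theorem gives

$$\log\frac{dP^j}{dR^j}=\frac1{\sigma_j^2}\Big(\int v^j\cdot dx_t-\frac12\int|v^j|^2dt\Big). \tag{2}$$

If $\sigma_i\ne\sigma_j$, then $P^i$ and $R^j$ are mutually singular, so a version of (2) must be chosen on the paths of team $i$. We use the Itô integral. This agrees with the Euler scheme, whose log-likelihood ratio is defined on every path and equals the left-point Riemann sum of (2).

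As in [9], the interaction matrix $\alpha$ is always nonsingular with $\alpha_{ii}>0$, and $\beta=\alpha^{-1}$. Player $i$ pays state costs plus $\sum_j\alpha_{ij}\log(dP^j/dR^j)$. Starting from $(t,x)$, the expected cost is

$$\mathbb E_{P^i}\Big[\int_t^T\big(C^i+\ell^i(v)\big)\,ds+\Psi^i(x_T)\Big],\qquad 
\ell^i(v)=\sum_j\frac{\alpha_{ij}}{\sigma_j^2}\Big(v^j\cdot v^i-\frac12|v^j|^2\Big). \tag{3}$$

**Assumption 1.** The costs $C^i(t,x)$ and $\Psi^i(x)$ belong to $C_b^\infty$, the class of smooth functions that are bounded together with all their derivatives.

A *feedback Nash equilibrium on $[t_0,T]$* is a strategy profile in which no player can lower (3), from any starting point in $[t_0,T]\times\mathbb R^n$, by changing strategy. We identify strategies that agree almost everywhere.

**Problem 1.** Call $(\sigma,\alpha)$ *solvable in dimension $n$* if an equilibrium on $[0,T]$ exists for every $T$ and all costs satisfying Assumption 1. For which noise levels is every $\alpha$ solvable? Does solvability survive a small mismatch when $\alpha$ is fixed?

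## III. Main Results

We first reduce the game to a system of PDEs. Put

$$\Sigma=\operatorname{diag}(\sigma_i^2),\qquad B=\Sigma\beta\Sigma\alpha\Sigma^{-1},\qquad c=\Sigma\beta C,$$

and consider

$$\partial_tV^i+\tfrac12\Delta(BV)^i-\tfrac12|\nabla V^i|^2+c^i=0,\qquad V(T)=\Sigma\beta\Psi. \tag{4}$$

The equations are coupled only through $B$, whose eigenvalues are the $\sigma_i^2$.

**Lemma 1.** *There is a maximal interval $I\subset[0,T]$ containing $T$ on which (4) has a solution that is $C_b^\infty$ on every $[t_0,T]\subset I$. This solution is unique, and $I=[0,T]$ if $\nabla V$ is bounded on $I\times\mathbb R^n$.*

*The game has an equilibrium on $[t_0,T]$ if and only if $t_0\in I$. The equilibrium is then unique, equals $v^i=-\nabla V^i$, and has costs $J=\alpha\Sigma^{-1}V$.*

*Proof.* *Step 1: Local theory.* The semigroup $S_s=e^{sB\Delta/2}$ is convolution with a rescaled matrix-valued Schwartz function. The mild form of (4) is

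$$V(t)=S_sV(t+s)+\int_0^sS_r\big(c^i-\tfrac12|\nabla V^i|^2\big)_{i}(t+r)\,dr. \tag{5}$$

Since $\|\nabla S_r\varphi\|_\infty\le Kr^{-1/2}\|\varphi\|_\infty$, the usual contraction argument applies. It gives a solution for a time controlled by $\|\nabla V(T)\|_\infty$ and $\|c\|_\infty$, unique among mild solutions with bounded gradient. Differentiating (5) gives smoothness. This proves the first part.

*Step 2: Verification.* The function $v^i\cdot\nabla J^i+\ell^i(v)$ is strictly convex in $v^i$. Its first-order condition is $\nabla J^i+\sum_j\alpha_{ij}\sigma_j^{-2}v^j=0$. Together these conditions say that $v=-\nabla V$ with $V=\Sigma\beta J$. The HJB system is therefore

$$\partial_tJ^i+\frac{\sigma_i^2}2\Delta J^i-\frac12\sum_j\frac{\alpha_{ij}}{\sigma_j^2}|\nabla V^j|^2+C^i=0. \tag{6}$$

Multiplication by $\Sigma\beta$ turns (6) into (4). Itô's formula shows that a $C_b^\infty$ solution yields an equilibrium with costs $J$.

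*Step 3: Necessity.* Let $v$ be an equilibrium. The linear problem

$$\partial_tJ^i+\tfrac12\sigma_i^2\Delta J^i+v^i\cdot\nabla J^i+C^i+\ell^i(v)=0,\qquad J^i(T)=\Psi^i,$$

has a mild solution with bounded gradient, lying in $W^{1,2}_{p,\rm loc}$ for all finite $p$. Itô's formula holds for such functions along (1) [17, §2.10], so $J^i$ is player $i$'s cost.

The pointwise minimizer $\hat v^i$ from Step 2 is bounded. Switching to it lowers the cost by $\frac{\alpha_{ii}}{2\sigma_i^2}\mathbb E\int|\hat v^i-v^i|^2ds$. The state has a positive density, so $\hat v^i=v^i$ almost everywhere. Hence $\Sigma\beta J$ is a mild solution of (4) with bounded gradient, and Step 1 applies. ∎

We now take two players with

$$\alpha=\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix},\qquad 0<|\gamma|<1,\qquad q=\sigma_1^2/\sigma_2^2>1. \tag{7}$$

Writing $h=\gamma(q-1)$ and $p=\gamma^2q-1$, we have

$$B=\frac{\sigma_2^2}{1-\gamma^2}\begin{bmatrix}q-\gamma^2&qh\\-h/q&-p\end{bmatrix},\qquad h^2-p(q-\gamma^2)=q(1-\gamma^2)^2. \tag{8}$$

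**Assumption 2.** We have $p>0$ and

$$\frac{|h|(q-\gamma^2)}{qp^2}+2(1-\gamma^2)\sqrt{\frac{|h|}{p^3}}\le1. \tag{9}$$

**Remark 1.** For fixed $q>1$, the left side of (9) tends to $1/q$ as $|\gamma|\to1$. For fixed $\gamma\ne0$, it tends to $0$ as $q\to\infty$. So Assumption 2 holds for any mismatch with strong enough coupling, and for any nonzero coupling with a large enough mismatch.

The breakdown comes from a stationary feedback that pulls both teams toward the origin, although no state cost attracts them there. In the rest of this section, products and squares of vectors are componentwise.

**Lemma 2 (Trapping Profile).** *Under (7) and Assumption 2, there are $a\in(0,\infty)^2$ and $U:[0,\infty)\to\mathbb R^2$ such that*

$$BU'=U^2-a^2,\qquad U(0)=0,\qquad U(\infty)=a, \tag{10}$$

*and $B^{-1}\operatorname{diag}(a)$ is Hurwitz.*

*Proof.* Write $U=(X,-\frac{h}{qp}Y)$ and $a=(1,-\frac h{qp}y)$, where $0<|y|\le1$ and $\gamma y<0$. By (8), after a positive rescaling of the independent variable, (10) becomes

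$$X'=1-X^2+m_1(y^2-Y^2),\qquad Y'=1-X^2+m_2(y^2-Y^2),$$

where

$$m_1=\frac{h^3}{qp^3},\qquad m_2=\frac{h(q-\gamma^2)}{qp^2},\qquad m_1-m_2=\frac{h(1-\gamma^2)^2}{p^3}.$$

These three numbers have the sign of $\gamma$, and (9) says that $|m_2|+2\sqrt{|m_1-m_2|}\le1$.

The rest points are $(\pm1,\pm y)$. At $(1,y)$ the Jacobian has trace $-2(1+m_2y)<0$ and determinant $4y(m_2-m_1)>0$. This gives the Hurwitz property. It remains to choose $y$ so that the orbit of the origin converges to $(1,y)$.

Put $\theta=(1+|m_2|)/2\in(0,1)$. Then $|m_1-m_2|\le(1-\theta)^2$, and hence $|m_1-\theta m_2|\le\theta(1-\theta)$. On the ray $(X,Y)=(1+\theta\eta,\,y+\eta)$, $\eta\ge0$,

$$(X-\theta Y)'=-\eta\big[\theta(1-\theta)(2+\theta\eta)+(m_1-\theta m_2)(2y+\eta)\big].$$

Therefore, on this ray,

$$(X-\theta Y)'\le0\quad\text{whenever}\quad|2y+\eta|\le2+\theta\eta. \tag{11}$$

*Case $\gamma>0$.* Take $y=-1$ and the quadrilateral

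$$\{X\ge|Y|,\ Y\le1,\ X\le1+\theta(Y+1)\}.$$

It contains the origin and lies in $\{|Y|\le1\}$. Throughout it, $(X-Y)'=(m_1-m_2)(1-Y^2)\ge0$. On the side $X=-Y$ we have $(X+Y)'\ge0$. On the side $Y=1$ we have $Y'=1-X^2\le0$. On the side $X=1+\theta(Y+1)$, (11) applies because $0\le\eta\le2$. So the quadrilateral is forward invariant.

Along the orbit of the origin, $X-Y$ increases to a positive limit. By LaSalle's principle, the limit set lies in $\{|Y|=1\}$ and in one level set of $X-Y$. It is connected, so it is a single rest point, which must be $(1,-1)$.

*Case $\gamma<0$.* For $0\le y<1$, take the triangle

$$\{y\le Y\le X\le1+\theta(Y-y)\}.$$

Throughout it, $(X-Y)'=|m_1-m_2|(Y^2-y^2)\ge0$. On the side $Y=y$ we have $Y'=1-X^2\ge0$. On the side $X=1+\theta(Y-y)$ we have $y+\eta\le1+\theta\eta$, so (11) applies. So the triangle is forward invariant.

For $y=0$, the orbit of the origin immediately enters the interior of the triangle. By continuous dependence, it also enters the triangle for small $y>0$. LaSalle's principle then gives convergence to $(1,y)$. ∎

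The next theorem shows that a smooth running cost can make this trap tighten without bound.

**Theorem 1 (Breakdown).** *Let $n=1$, and let (7) and Assumption 2 hold. For every $T>0$ there are $C^1,C^2\in C_c^\infty([0,T]\times\mathbb R)$ such that the game with $\Psi=0$ has the following properties.*

1. *It has a unique equilibrium on $[t_0,T]$ for every $t_0\in(0,T)$.*
2. *Its costs satisfy $J(t,0)=-t^{-1/3}e+O(1)$ as $t\downarrow0$, for some nonzero $e\in\mathbb R^2$. Both entries of $e$ are positive if $\gamma>0$.*
3. *It has no equilibrium on $[0,T]$.*

*Proof.* Write $\mathcal H(V)=\partial_tV+\frac12B\partial_x^2V-\frac12(\partial_xV)^2$. We construct a function $V$ that blows up at $(0,0)$ while $\mathcal H(V)$ stays smooth. We work on $x\ge0$ and reflect at the end. Call a function *flat* if it and all its derivatives are $O(t^l)$ for every $l$, uniformly for $0\le x\le 1$.

*Step 1: Outer terms.* Let $Q=[0,\infty)^2\setminus\{(0,0)\}$. Say that a smooth function on $Q$ has *degree $d$* if $f(\lambda^3t,\lambda x)=\lambda^df(t,x)$ for all $\lambda>0$.

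Take $a$ from Lemma 2. For each component separately, define $s=s(t,x)\ge t$, $s>0$, by

$$x=a\,s^{-2/3}(s-t).$$

Since $\partial_sx=\frac a3s^{-5/3}(s+2t)>0$, the function $s$ is smooth on $Q$ and has degree $3$. Put

$$f_0=-a^2\big(s^{-1/3}+\tfrac12ts^{-4/3}\big).$$

Differentiation gives $\partial_xf_0=as^{-2/3}$ and $\partial_tf_0=\frac12(\partial_xf_0)^2$. The function $f_0$ has degree $-1$, and $f_0(t,0)=-\frac32a^2t^{-1/3}$.

For $k\ge1$, define $f_k$ by $f_k(t,0)=0$ and

$$(\partial_t-\partial_xf_0\,\partial_x)f_k=\tfrac12\sum_{0<j<k}\partial_xf_j\,\partial_xf_{k-j}-\tfrac12B\partial_x^2f_{k-1}. \tag{12}$$

In each component, the operator on the left is differentiation in $t$ at fixed $s$. So (12) is solved by integrating from $t=s$. By induction, $f_k$ is smooth on $Q$ and has degree $k-1$. The formal sum $\sum_kf_k$ solves $\mathcal H=0$ in every degree.

*Step 2: Layer terms.* Put $\varepsilon=t^{1/3}$ and $z=x/\varepsilon^2$. For any $f$ and $g$,

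$$\varepsilon^4\big[\mathcal H(f+g)-\mathcal H(f)\big]=\frac\varepsilon3(\varepsilon\partial_\varepsilon-2z\partial_z)g+\frac12Bg_{zz}-(\varepsilon^2\partial_xf)\,g_z-\frac12g_z^2. \tag{13}$$

By homogeneity, $\varepsilon^2\partial_xf_k=\varepsilon^k(\partial_xf_k)(1,\varepsilon z)$. Taylor expansion in $\varepsilon z$ gives a formal identity

$$\varepsilon^2\sum_k\partial_xf_k=\sum_k\varepsilon^k\phi_k(z),$$

where the $\phi_k$ are polynomials and $\phi_0=a$.

We seek $g=\sum_k\varepsilon^kG_k(z)$ that makes (13) vanish to every order. By (10), the order zero equation is solved by $G_0'=U-a$. At order $k\ge1$ we require

$$\tfrac12BG_k''-UG_k'=\sum_{j=1}^k\phi_jG'_{k-j}+\tfrac12\sum_{0<j<k}G_j'G'_{k-j}-\tfrac13\big((k-1)G_{k-1}-2zG'_{k-1}\big). \tag{14}$$

We solve this linear equation for $G_k'$ with initial value

$$G_k'(0)=-\phi_k(0). \tag{15}$$

Condition (15) also holds for $k=0$.

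Since $B^{-1}\operatorname{diag}(a)$ is Hurwitz, $U-a$ decays exponentially with all derivatives. The coefficient matrix $2B^{-1}\operatorname{diag}U(z)$ in (14) converges to a Hurwitz matrix. Thus, if the right side of (14) decays exponentially with all derivatives, so does $G_k'$, *whatever its initial value*. We set $G_k=-\int_z^\infty G_k'$ for each $k\ge0$, and the induction proceeds with no solvability condition.

*Step 3: Summation.* Work on $(0,1]\times[0,1]$ and put $\varrho=(t^2+x^6)^{1/6}$. Then $\varepsilon\le\varrho\le\varepsilon(1+z)$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Define

$$f=\sum_k\chi(\varrho/r_k)f_k,\qquad g=\sum_k\chi(\varepsilon/r_k)\,\varepsilon^kG_k(z),$$

where $r_0^3<\min(T,1)$. As in the proof of Borel's lemma, we let $r_k$ decrease to zero so quickly that, for all integers $i,j,l,d\ge0$,

$$\Big|\partial_t^i\partial_x^j\Big(f-\sum_{k<l}f_k\Big)\Big|\le K\varrho^{\,l-1-3i-j},\qquad
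\Big|\partial_t^i\partial_x^j\Big(g-\sum_{k<l}\varepsilon^kG_k\Big)\Big|\le \frac{K\varepsilon^{\,l-3i-2j}}{(1+z)^{d}},$$

with $K$ depending on the indices.

By Step 1, $\partial_t^i\partial_x^j\mathcal H(f)=O(\varrho^{\,l-4-3i-j})$ for every $l$. By Taylor's theorem, $\varepsilon^2\partial_xf-\sum_{k<l}\varepsilon^k\phi_k$ is bounded by $\varepsilon^l$ times a polynomial in $z$. The same holds after applying $\varepsilon\partial_\varepsilon$ and $\partial_z$ any number of times. The decay in $z$ absorbs these polynomials, so Step 2 shows that (13) is flat.

Let $W=f+g$. We have obtained the following.

- All derivatives of $\mathcal H(W)$ are bounded, and their restrictions to $x=0$ are flat.
- Each derivative of $W$ is bounded by a power of $1/t$.
- By (15), $\partial_xW(t,0)$ is flat.

*Step 4: Reflection.* We claim that $b_j(t)=\partial_x^{2j+1}W(t,0)$ is flat for every $j$. This holds for $j=0$. At $x=0$,

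$$\tfrac12Bb_{j+1}=\partial_x^{2j+1}\mathcal H(W)-b_j'+\tfrac12\partial_x^{2j+1}\big[(\partial_xW)^2\big].$$

Each product in the Leibniz expansion of the last term contains one of $b_0,\dots,b_j$. The claim follows by induction.

Extend the $b_j$ by zero to $t\le0$. If $\lambda_j\downarrow0$ quickly enough, the series

$$\zeta(t,x)=\sum_jb_j(t)\,\chi(x/\lambda_j)\frac{x^{2j+1}}{(2j+1)!}$$

converges with all derivatives, and $\zeta$ is flat. Hence $\mathcal H(W-\zeta)-\mathcal H(W)$ is flat. All odd $x$-derivatives of $W-\zeta$ vanish at $x=0$. So

$$V(t,x)=\chi(|x|)\,(W-\zeta)(t,|x|),$$

extended by zero, is smooth for $t>0$ and vanishes for $t\ge r_0^3$.

Away from $x=0$, all derivatives of $W-\zeta$ are bounded. Thus all derivatives of $c=-\mathcal H(V)$ are bounded, and $c$ extends to an element of $C_c^\infty([0,T]\times\mathbb R)$.

Take $C=\alpha\Sigma^{-1}c$. Then $V$ solves (4) on $(0,T]$, and $V(t,0)=-\frac32a^2t^{-1/3}+O(1)$. So $I=(0,T]$, and Lemma 1 gives all three statements with $e=\frac32\alpha\Sigma^{-1}a^2$. ∎

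**Corollary 1.** *Let $N\ge2$ and $n\ge1$. The pair $(\sigma,\alpha)$ is solvable in dimension $n$ for every interaction matrix $\alpha$ if and only if $\sigma_1=\dots=\sigma_N$. The same holds if $\alpha$ is restricted to symmetric positive definite matrices with nonnegative entries.*

*Proof.* If the levels coincide, then $B$ is $\sigma_1^2$ times the identity. As in [9], each $e^{-V^i/\sigma_1^2}$ solves a linear equation, and (4) has a global solution.

Otherwise, couple two players with different levels as in (7), with $\gamma$ close to $1$. Leave the others uncoupled, with zero costs. By Remark 1, Theorem 1 applies to costs that depend only on time and the first coordinate. ∎

## IV. Existence under Small Mismatch or Weak Coupling

Let $V$ be a $C_b^\infty$ solution of (4) on $[t_0,T]$. Put

$$[\varphi]=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{|x-y|^{1/2}},\qquad\Lambda=\sup_{i,t}\,[V^i(t)],\qquad M=\sup_{i,t}\|\nabla V^i(t)\|_\infty.$$

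The next lemma shows that it suffices to bound $\Lambda$ independently of $t_0$.

**Lemma 3.** *We have $M\le\max(K_1\Lambda^2,M_0)$. Here $K_1$ depends only on $n$ and $B$, and $M_0$ depends also on $\|c\|_\infty$ and $\|\nabla V(T)\|_\infty$. The constant $K_1$ is uniform on compact sets of matrices with positive definite symmetric part.*

*Proof.* The gradient of the kernel of $S_s$ has integral zero. So (5) gives

$$\|\nabla V^i(t)\|_\infty\le K\min\big(\Lambda s^{-1/4},\|\nabla V(t+s)\|_\infty\big)+K\sqrt s\,\big(M^2+\|c\|_\infty\big),$$

with $K$ uniform on the stated sets. We may assume $M^2>\|c\|_\infty$. Take $s=\min((4KM)^{-2},T-t)$. The last term is then at most $M/2$. Hence $M\le\max(16K^3\Lambda^2,\,2K\|\nabla V(T)\|_\infty)$. ∎

### A. Arbitrary Dimension

Fix $\bar\mu\ge1$ and suppose that

$$\|B-\operatorname{diag}(\mu_i)\|\le\epsilon\le\frac1{2\bar\mu},\qquad \mu_i\in[1/\bar\mu,\bar\mu]. \tag{16}$$

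In this subsection, $K$ denotes constants that depend only on $n$, $N$ and $\bar\mu$.

Given a solution $V$ on $[0,1]$, let $\bar V^i$ be the Cole–Hopf solution of

$$\partial_t\bar V^i+\tfrac{\mu_i}2\Delta\bar V^i-\tfrac12|\nabla\bar V^i|^2=0,\qquad \bar V^i(1)=V^i(1).$$

Explicitly,

$$\bar V^i(0,x)=-\mu_i\log\int(2\pi\mu_i)^{-n/2}e^{-(V^i(1,y)+|x-y|^2/2)/\mu_i}\,dy.$$

Suppose $\Lambda\le L$ with $L\ge1$, and put $A=L^{4/3}$. Then

$$[\bar V^i(0)]\le[V^i(1)],\qquad\|\bar V^i(0)-V^i(1)\|_\infty\le KA,\qquad\|\nabla\bar V^i(0)\|_\infty\le\tfrac32L^{2/3}. \tag{17}$$

The first bound is immediate from the formula. The second follows from $L|y|^{1/2}\le|y|^2/4+A$. For the third, $\bar V^i(0,x)-|x|^2/2$ is concave, so $r|\nabla\bar V^i(0)|\le Lr^{1/2}+r^2/2$ for all $r>0$. Take $r=L^{2/3}$.

The key estimate says that $V$ stays close to $\bar V$ relative to $A$, however large $A$ is.

**Lemma 4 (Comparison with the Cole–Hopf Solution).** *For each $\delta>0$ there is $\epsilon=\epsilon(n,N,\bar\mu,\delta)>0$ with the following property. If $V$ is a $C_b^\infty$ solution on $[0,1]$, (16) holds, $\Lambda\le L$, $L\ge1$ and $\|c\|_\infty\le\epsilon A$, then*

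$$D:=\max_i\|V^i(0)-\bar V^i(0)\|_\infty\le\delta A.$$

*Proof.* Fix $i$, $x$ and $\rho\in(0,1)$. Let $b$ be either $-\nabla V^i$ or $-\nabla\bar V^i$. Consider

$$dX_t=b\,dt+\sqrt{\mu_i}\,dw_t,$$

where $X_0$ is Gaussian with mean $x$ and covariance $\rho^2A$ times the identity. Let $\pi_t$ be the density of $X_t$, and set

$$\mathcal B=\mathbb E\int_0^1|b|^2dt,\qquad\mathcal E=\sum_j\mathbb E\int_0^1|\nabla V^j|^2dt,\qquad\mathcal F=\int_0^1\!\!\int\frac{|\nabla\pi_t|^2}{\pi_t}\,dy\,dt.$$

Also put $\Theta=A+D+\log(1/\rho)$.

*Step 1: Fisher information.* We have $\mathbb E|X_1-X_0|^2\le2\mathcal B+K$. Let $H(\pi)=-\int\pi\log\pi$. The entropy identity for the Fokker–Planck equation, valid since $b\in C_b^\infty$ and $\pi_0$ is Gaussian, reads

$$\frac{\mu_i}2\mathcal F=\int_0^1\!\!\int b\cdot\nabla\pi_t\,dy\,dt+H(\pi_1)-H(\pi_0).$$

Gaussians maximize $H$ for a given second moment. The right side is therefore at most

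$$\sqrt{\mathcal B\mathcal F}+\frac n2\log\frac{K(A+\mathcal B)}{\rho^2A}.$$

Hence $\mathcal F\le K(\mathcal B+\Theta)$.

*Step 2: Energy.* By (17) and the inequality $L|y|^{1/2}\le|y|^2/8+KA$,

$$\mathbb E\,|V^j(1,X_1)-V^j(0,X_0)|\le\tfrac14\mathcal B+KA+D \tag{18}$$

for every $j$. The same bound holds for $\bar V^j$. Itô's formula and (4) give

$$\mathbb E\big[V^j(1,X_1)-V^j(0,X_0)\big]=\tfrac12\mathbb E\int_0^1|\nabla V^j+b|^2dt-\tfrac12\mathcal B+e_j, \tag{19}$$

where

$$e_j=\mathbb E\int_0^1\Big(\tfrac12\Delta\big(\mu_iV^j-(BV)^j\big)-c^j\Big)dt.$$

Identity (19) also holds for $\bar V^i$, with no error term.

Integrating by parts against $\pi_t$, we get

$$|e_j|\le K\sqrt{\mathcal E\mathcal F}+A\quad\text{for all }j,\qquad |e_i|\le\epsilon\big(\sqrt{\mathcal E\mathcal F}+A\big).$$

Sum (19) over $j$ and use (18), Step 1 and Young's inequality. This gives $\mathcal E\le K(\mathcal B+\Theta)$, and therefore $|e_i|\le K\epsilon(\mathcal B+\Theta)$.

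Now apply (18) and (19) to whichever of $V^i$, $\bar V^i$ defines $b$. The square in (19) vanishes, so $\frac14\mathcal B\le KA+D+|e_i|$. For small $\epsilon$ it follows that $\mathcal B\le K\Theta$ and $|e_i|\le K\epsilon\Theta$.

*Step 3: Comparison.* Subtracting the identities for $V^i$ and $\bar V^i$ gives

$$\mathbb E\big[(\bar V^i-V^i)(0,X_0)\big]=\tfrac12\mathbb E\int_0^1\big(|\nabla V^i+b|^2-|\nabla\bar V^i+b|^2\big)dt+e_i.$$

The left side does not depend on $b$. One choice of $b$ bounds it above by $K\epsilon\Theta$, and the other bounds it below by $-K\epsilon\Theta$. It differs from $(\bar V^i-V^i)(0,x)$ by at most $2L\,\mathbb E|X_0-x|^{1/2}\le K\rho^{1/2}A$. Taking the supremum over $i$ and $x$,

$$D\le K\rho^{1/2}A+K\epsilon\big(A+D+\log(1/\rho)\big).$$

Since $D<\infty$ and $A\ge1$, choosing first $\rho$ and then $\epsilon$ small gives $D\le\delta A$. ∎

**Theorem 2 (Existence for Large Costs).** *For all $n$, $N$ and $\bar\mu$ there is $\epsilon>0$ such that (16) implies that $(\sigma,\alpha)$ is solvable in dimension $n$. The equilibrium is unique and smooth.*

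*Proof.* Let $K_1$ be the constant of Lemma 3, chosen uniformly over the matrices satisfying (16) with $\epsilon=1/(2\bar\mu)$. Put $\Gamma=\max(6,2K_1)$, and take $\epsilon$ from Lemma 4 with $\delta=1/(8\Gamma)$. We claim that on every $[t_0,T]\subset I$,

$$\Lambda\le\max\Big\{(M_0/K_1)^{1/2},\ \ 4\max_i[V^i(T)],\ \ \big(T^{2/3}\|c\|_\infty/\epsilon\big)^{3/4}\Big\}. \tag{20}$$

By Lemmas 1 and 3, this proves the theorem.

Suppose that (20) fails. Choose $i,t,x,y$ such that

$$|V^i(t,x)-V^i(t,y)|>\omega/2,\qquad\omega:=\Lambda|x-y|^{1/2}. \tag{21}$$

Then $t<T$. Lemma 3 gives $M\le K_1\Lambda^2$, so $\omega/2<K_1\omega^2$. Hence $A:=\Gamma\omega\ge1$. Put

$$L=A^{3/4},\qquad\tau=(L/\Lambda)^4,\qquad\tau'=\min(\tau,T-t).$$

The function $V(t+\tau's,\sqrt{\tau'}\,\cdot\,)$ solves a system of the form (4) for $s\in[0,1]$, with the same $B$. Its seminorm is at most $L$. Its forcing is at most

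$$\tau'\|c\|_\infty\le\tau^{1/3}T^{2/3}\|c\|_\infty\le\epsilon\tau^{1/3}\Lambda^{4/3}=\epsilon A.$$

By Lemma 4, the increment in (21) exceeds the corresponding increment of $\bar V^i$ by at most $2\delta A=\omega/4$.

If $\tau'=\tau$, the rescaled points are at distance $\omega^2/L^2$. The third bound in (17) then limits the increment of $\bar V^i$ to $3\omega^2/(2A)\le\omega/4$. If $\tau'=T-t$, the first bound in (17) limits it to $[V^i(T)]\,|x-y|^{1/2}\le\omega/4$. Both cases contradict (21). ∎

**Corollary 2.** *Fix $n$.*

1. *For each interaction matrix $\alpha$ there is $\eta>0$ such that $(\sigma,\alpha)$ is solvable whenever $\max_i\sigma_i\le(1+\eta)\min_i\sigma_i$.*
2. *For each $\sigma$ there is $\eta>0$ such that $(\sigma,\alpha)$ is solvable whenever $|\alpha_{ij}|\le\eta\,\alpha_{ii}$ for all $j\ne i$.*

*Proof.* For the first statement, rescale space so that $\min_i\sigma_i=1$. Then $B$ tends to the identity as $\eta\to0$. For the second, scaling the rows of $\alpha$ does not change $B$, so $B\to\Sigma$ as $\eta\to0$. ∎

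### B. An Explicit Criterion on the Line

In one dimension, the classical entropy estimate for viscous conservation laws (see [12]) gives an explicit sufficient condition.

**Theorem 3.** *Let $n=1$, and let the costs be smooth and compactly supported. Suppose that $\mathsf DB+B^\top\mathsf D$ is positive semidefinite for some positive diagonal matrix $\mathsf D$. Then there is a unique equilibrium on $[0,T]$.*

*Proof.* The function $\xi=\partial_xV$ solves $\partial_t\xi+\frac12B\xi_{xx}-\xi\xi_x+c_x=0$. On compact subintervals of $I$, this can be read as a linear parabolic system with $C_b^\infty$ coefficients and compactly supported data. So $\xi(t)$ lies in every Sobolev space $H^k$.

Multiply by $\mathsf D\xi$ and integrate. The cubic terms vanish, leaving

$$-\frac d{dt}\int\xi^\top\mathsf D\xi=-\int\xi_x^\top\mathsf DB\xi_x+2\int\xi^\top\mathsf Dc_x\le2\int\xi^\top\mathsf Dc_x.$$

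Thus $\|\xi(t)\|_{L^2}$ is bounded on $I$. Since $[V^i(t)]\le\|\xi(t)\|_{L^2}$, Lemmas 1 and 3 apply. ∎

## V. Examples

### A. The Two-Player Benchmarks

We apply the results to the interaction matrices simulated in [9], with $n=1$, $\sigma_1\ge\sigma_2$ and smooth compactly supported costs.

For the symmetric matrix (7), take $\mathsf D=\Sigma^{-2}$. By (8), the off-diagonal entries of $\mathsf DB+B^\top\mathsf D$ vanish. Theorem 3 then applies whenever $|\gamma|\le\sigma_2/\sigma_1$.

For $\gamma=\pm0.6$ and $q\ge16$, we have $p\ge4.76$ and $|h|/p<1.9$. The left side of (9) is then at most $(1.9+1.28\sqrt{1.9})/4.76<1$.

The pursuit–evasion matrix $\left[\begin{smallmatrix}1&-\gamma\\ \gamma&1\end{smallmatrix}\right]$ is a multiple of a rotation. So $\beta\Sigma\alpha$ is symmetric positive definite, and Theorem 3 applies with $\mathsf D=\Sigma^{-2}$.

| Interaction | Noise ratio $\sigma_1/\sigma_2$ | Outcome |
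|---|---|---|
| Symmetric, $\gamma=\pm0.6$ | at most $5/3$ | unique equilibrium for all such costs |
| Symmetric, $\gamma=\pm0.6$ | at least $4$ | no equilibrium for some such costs |
| Pursuit–evasion, any $\gamma$ | arbitrary | unique equilibrium for all such costs |

### B. A Closed-Form Breakdown without Running Costs

Theorem 1 uses specially chosen running costs. With three teams, an explicit example needs no running cost at all. Its form is suggested by pole expansions of the Burgers equation [18]. The terminal costs grow logarithmically, but all their derivatives of positive order are bounded, which is all that the proof of Lemma 1 requires.

**Theorem 4.** *Let $n=1$ and $N=3$, and let $\sigma_1,\sigma_2,\sigma_3$ be distinct. There is an interaction matrix $\alpha$ such that, with $r_1=18/13$ and $r_2=22/13$, the functions*

$$V^1=9\log(x^2+9t),\qquad V^2=\log(x^2+t),\qquad V^3=r_1\log(x^2+9t)+r_2\log(x^2+t)$$

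*solve the equations in (4) for $t>0$ with $c=0$. Consequently, the game with $C=0$ and $\Psi=\alpha\Sigma^{-1}V(T)$ has no equilibrium on $[0,T]$.*

*Proof.* Let $D_1=x^2+9t$ and $D_2=x^2+t$, and write $V^j=\sum_k\rho_{jk}\log D_k$. We use the identities

$$\frac{x^2}{D_1D_2}=\frac18\Big(\frac9{D_1}-\frac1{D_2}\Big),\qquad\frac12\partial_x^2\log D_k=\frac1{D_k}-\frac{2x^2}{D_k^2},$$

together with $r_1=9-\frac92r_2$ and $r_2=1+\frac12r_1$. For each $j$ they give

$$\partial_tV^j-\tfrac12(\partial_xV^j)^2=\tfrac12\sum_k\rho_{jk}^2\,\partial_x^2\log D_k.$$

So (6) holds with $C=0$ provided $\sum_j\alpha_{ij}\sigma_j^{-2}\rho_{jk}(\rho_{jk}+\sigma_i^2)=0$ for all $i,k$. This is achieved by taking the $i$th row of $\alpha\Sigma^{-1}$ to be

$$\pm\Big(\frac{r_1(r_1+\nu)}{9(9+\nu)},\ \frac{r_2(r_2+\nu)}{1+\nu},\ -1\Big),\qquad\nu=\sigma_i^2,$$

with the sign chosen so that $\alpha_{ii}>0$.

The three entries are linearly independent functions of $\nu$, and a nontrivial linear combination of them has at most two zeros. Hence $\alpha$ is nonsingular. Since $V(t,0)\to-\infty$ in each component as $t\downarrow0$, Lemma 1 excludes an equilibrium on $[0,T]$. ∎

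## VI. Conclusion

For controlled Brownian motions with bounded feedbacks and smooth bounded costs, a common noise level is exactly the condition under which every cross-log-likelihood game has an equilibrium. For a fixed interaction matrix, the equilibrium survives a small mismatch, uniformly over costs and horizons. In the symmetric two-player game, a large mismatch can destroy it at a finite horizon.

Two questions remain open. For the symmetric game on the line, we have not settled the range between $|\gamma|\le\sigma_2/\sigma_1$ and Assumption 2. We have also not shown that breakdown persists under perturbation of the costs.

## References

[1] A. Bensoussan and J. Frehse, "Smooth solutions of systems of quasilinear parabolic equations," *ESAIM Control Optim. Calc. Var.*, vol. 8, 2002.

[2] H. Xing and G. Žitković, "A class of globally solvable Markovian quadratic BSDE systems and applications," *Ann. Probab.*, vol. 46, 2018.

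[3] S. Wang, "Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game," arXiv:2609.29762, 2026.

[4] C. Frei and G. dos Reis, "A financial market with interacting investors: does an equilibrium exist?" *Math. Financ. Econ.*, vol. 4, 2011.

[5] K.-C. Chang, W.-Y. Ding, and R. Ye, "Finite-time blow-up of the heat flow of harmonic maps from surfaces," *J. Differential Geom.*, vol. 36, 1992.

[6] P. Poláčik and V. Šverák, "Zeros of complex caloric functions and singularities of complex viscous Burgers equation," *J. Reine Angew. Math.*, vol. 616, 2008.

[7] H. J. Kappen, "Linear theory for control of nonlinear stochastic systems," *Phys. Rev. Lett.*, vol. 95, 2005.

[8] E. Todorov, "Linearly-solvable Markov decision problems," *Adv. Neural Inf. Process. Syst.*, vol. 19, 2006.

[9] M. Tomar and T. Tanaka, "Linearly solvable continuous-time general-sum stochastic differential games," arXiv:2604.07479, 2026.

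[10] M. Pierre and D. Schmitt, "Blowup in reaction-diffusion systems with dissipation of mass," *SIAM J. Math. Anal.*, vol. 28, 1997.

[11] J. A. Cañizo, L. Desvillettes, and K. Fellner, "Improved duality estimates and applications to reaction-diffusion equations," *Comm. Partial Differential Equations*, vol. 39, 2014.

[12] A. Majda and R. L. Pego, "Stable viscosity matrices for systems of conservation laws," *J. Differential Equations*, vol. 56, 1985.

[13] J. Goodman and Z. Xin, "Viscous limits for piecewise smooth solutions to systems of conservation laws," *Arch. Ration. Mech. Anal.*, vol. 121, 1992.

[14] D. Córdoba and L. Martínez-Zoroa, "Blow-up for the incompressible 3D-Euler equations with uniform $C^{1,\frac12-\epsilon}\cap L^2$ force," arXiv:2309.08495, 2023.

[15] L. C. Evans, "Adjoint and compensated compactness methods for Hamilton–Jacobi PDE," *Arch. Ration. Mech. Anal.*, vol. 197, 2010.

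[16] L. A. Caffarelli, "Interior a priori estimates for solutions of fully non-linear equations," *Ann. of Math.*, vol. 130, 1989.

[17] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.

[18] D. V. Choodnovsky and G. V. Choodnovsky, "Pole expansions of nonlinear partial differential equations," *Nuovo Cimento B*, vol. 40, 1977.
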